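\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\kabc}{\textup{\texttt{KABC}}}
\newcommand{\cluster}{\textup{\texttt{CLUSTER}}}

\title{An Elementary Analysis of Kernel Clustering with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In nonparametric clustering with bandit feedback, a learner samples $N$ unknown distributions and has to find out which of them coincide. Thuot, Vogt, Ghoshdastidar and Verzelen proved that their algorithm \kabc\ is $\delta$-PAC for this task, with a budget controlled by a variance-aware signal-to-noise ratio. Their proof rests on Bernstein's inequality in Hilbert spaces and on concentration of the empirical variance. We give a short, self-contained proof that needs neither. A sign symmetry handles arms with the same distribution, and one scalar Chernoff bound handles arms with different distributions. The algorithm and all constants in the budget are unchanged, and the kernel no longer has to be translation invariant.
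\end{abstract}

\section{Introduction}\label{sec:intro}

Many clustering tasks involve items that can only be observed through repeated noisy measurements. When measurements are expensive, one would like to collect them sequentially and stop as soon as the groups are identified. \emph{Clustering with bandit feedback} models this situation by viewing each item as an arm of a stochastic bandit. A procedure must find the hidden partition of the arms with probability at least $1-\delta$, and it is judged by the number of samples it draws.

\citet{thuot2026} treat the nonparametric case, in which a group consists of the arms that share a distribution. Their algorithm, Kernel Active Bandit Clustering (\kabc), tests every pair of arms by comparing an empirical maximum mean discrepancy (MMD) with a threshold built from empirical variances. It doubles the sample size until the right number of groups appears. Once the two error probabilities of this test are bounded, their main theorem follows from a union bound. The difficulty lies in the test: the statistic is the norm of a sum of vectors in a Hilbert space, and the threshold is computed from the same sample.

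\paragraph{Our Contribution (a direct analysis of the two-sample test).}
We reprove Theorem~1 of \citet{thuot2026} without showing that either the empirical embeddings or the empirical variances are close to their population values. We use one observation for each type of error.
\begin{itemize}
\item If two arms have the same distribution, the differences of their paired feature vectors are symmetric. Given these differences up to sign, the statistic is the norm of a Rademacher sum, whose variance can be read off the data. No population variance has to be estimated.
\item If the distributions differ, we bound the statistic from below by its projection on one fixed direction, and the square roots in the threshold from above by a tangent line. An error then forces a single sum of independent real variables to be large.
\end{itemize}
The proof imports no concentration result. Its tools are the Markov, Cauchy--Schwarz and triangle inequalities, together with $\cosh x\le e^{x^2/2}$ and $e^x\le 1+x+x^2$ for $|x|\le1$.

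Section~\ref{sec:setting} fixes the model. Section~\ref{sec:algorithm} recalls the algorithm and states the theorem, and Section~\ref{sec:discussion} draws two consequences of the argument. The complete proof is in Appendix~\ref{app:proofs}.

\paragraph{Related work on bandit clustering.}
The problem goes back to \citet{yang2024}, who group Gaussian arms by their means and find the optimal budget as $\delta\to0$. \citet{thuot2025} give non-asymptotic upper and lower bounds for mean-based clustering, and \citet{yavas2025} consider distributions on a finite alphabet. The kernel formulation, the algorithm and the budget bound studied here are due to \citet{thuot2026}, whose proof is the only earlier one we know. We keep their reduction from the algorithm to the pairwise tests, and replace the analysis of the tests.

\paragraph{Related work on variance-aware bounds and symmetrization.}
To analyze the tests, \citet{thuot2026} quote three inequalities from \citet{wolfer2025}. The first is a Bernstein inequality for kernel mean embeddings, derived from \citet{pinelis1986}. The second is a two-sided deviation bound for the empirical standard deviation, which relies on the concentration of self-bounding functions \citep{maurer2006,maurer2009}. The third is the empirical Bernstein inequality that combines them. \citet{martinez2024} obtain a different vector-valued empirical Bernstein inequality, with a sequential variance estimate, through a supermartingale construction. These results give confidence sets for an unknown embedding, which is more than a test of equality requires.

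The devices we use in their place are classical. Conditioning on symmetric observations up to their signs is the method of \citet{efron1969} for Student's statistic; multivariate versions are given by \citet{pinelis1994a} and \citet{bertail2008}. In kernel testing, sign symmetry underlies the non-asymptotic wild bootstrap \citep{fromont2013,schrab2023}. Closest to our type~I argument, \citet{lacroix2026} symmetrize two samples of equal size and apply Hoeffding's inequality, direction by direction, to calibrate a spectrally truncated normalized MMD. The bound on Rademacher sums that we reprove in Appendix~\ref{app:concentration} is a special case of the vector Hoeffding inequality of \citet{pinelis1994b}, who also works with the hyperbolic cosine of the norm. Finally, the direction on which we project is the MMD witness function \citep{gretton2012}. What we add is that these devices suffice for the exact threshold and budget of \kabc.

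\section{Clustering Distributions with Bandit Feedback}\label{sec:setting}

We work in the setting of \citet{thuot2026} and mostly keep their notation.

\paragraph{Arms and hidden partition.}
An environment is a family $\nu_1,\dots,\nu_N$ of $N\ge2$ Borel probability measures on a separable topological space $\mathcal X$. The relation $\nu_i=\nu_j$ splits $[N]=\{1,\dots,N\}$ into $K$ groups, which form the partition $\Cl^*$. The learner is given $K$.

\paragraph{Budget and $\delta$-PAC algorithms.}
Each pull of arm $i$ yields a fresh, independent draw from $\nu_i$. An algorithm uses its past observations to choose which arm to pull, when to stop, and which partition to return. Its budget $\tau$ is the total number of pulls. It is $\delta$-PAC if, in every environment with $K$ groups, it returns $\Cl^*$ with probability at least $1-\delta$.

\paragraph{Kernel mean embeddings.}
Let $g$ be a continuous, bounded, positive definite kernel on $\mathcal X$, with reproducing kernel Hilbert space $\Hs$ and feature map $\phi(x)=g(x,\cdot)$. Then $\phi$ is continuous and $\Hs$ is separable. Put $\bar g=\sup g$ and $\tilde g=\sup g-\inf g$. From $g(x,y)=\langle\phi(x),\phi(y)\rangle$ we get, for all $x,y\in\mathcal X$,
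\begin{equation}\label{eq:kernel}
\|\phi(x)\|^2\le\bar g,\qquad \|\phi(x)-\phi(y)\|^2\le2\tilde g,\qquad \tilde g\le2\bar g .
\end{equation}
The embedding and the variance of arm $i$ are
\[
\mu_i=\E_{X\sim\nu_i}\,\phi(X),\qquad \V_i^*=\E_{X\sim\nu_i}\|\phi(X)-\mu_i\|^2 .
\]
We assume that $g$ is characteristic, meaning that distinct distributions have distinct embeddings. Thus $\mu_i=\mu_j$ exactly when $\nu_i=\nu_j$.

\section{Kernel Active Bandit Clustering (\kabc) and Its Guarantee}\label{sec:algorithm}

The algorithm of \citet{thuot2026} has two layers. We index the inner one by $L=\log(8(N^2-N)/\delta')$, where $\delta'$ is their confidence parameter.

\medskip
\noindent\textit{The subroutine $\cluster(n,L)$.}
Draw fresh samples $X^i_1,\dots,X^i_n$ from each arm $i$, and set
\[
\hat\mu_i=\frac1n\sum_{t=1}^n\phi(X^i_t),\qquad
\hat\V_i=\frac1{n-1}\sum_{t=1}^n\|\phi(X^i_t)-\hat\mu_i\|^2 .
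\]
Expanding the squares expresses $\hat\V_i$ and $\|\hat\mu_i-\hat\mu_j\|$ through kernel evaluations. Join two arms $i\ne j$ by an edge when $\|\hat\mu_i-\hat\mu_j\|\le\B^{i,j}$, where
\begin{equation}\label{eq:threshold}
\B^{i,j}=\Big(\sqrt{\hat\V_i}+\sqrt{\hat\V_j}\Big)\sqrt{\frac{2L}{n}}+\frac{32}{3}\sqrt{\tilde g}\,\frac Ln .
\end{equation}
The output is the partition of $[N]$ into the connected components of this graph.

\medskip
\noindent\textit{The adaptive procedure $\kabc(\delta,K)$.}
For $k=1,2,\dots$, compute $\Cl_k=\cluster(n_k,L_k)$ with
\[
L_k=\log\frac{32(N^2-N)k^2}{\delta},\qquad n_k=\lceil2^kL_k\rceil .
\]
This corresponds to $\delta'=\delta/(4k^2)$. Return the first $\Cl_k$ that has exactly $K$ blocks.

\begin{theorem}[Correctness and budget of \kabc]\label{thm:main}
Let $\delta\in(0,1]$, and let $g$ be continuous, bounded, positive definite and characteristic. For an environment with $K$ groups, put
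\begin{equation}\label{eq:snr}
s_*^2=\min_{i,j\,:\,\mu_i\ne\mu_j}\left(\frac{\|\mu_i-\mu_j\|^2}{\V_i^*\vee\V_j^*}\wedge\frac{2\|\mu_i-\mu_j\|}{\sqrt{\bar g}}\right),
\qquad
k_*=\left\lceil\log_2\frac{128}{s_*^2}\right\rceil\vee1 .
\end{equation}
Then $\kabc(\delta,K)$ stops almost surely. With probability at least $1-\delta$, it both returns $\Cl^*$ and satisfies
\begin{equation}\label{eq:budget}
\tau\le8N\left(\frac{128}{s_*^2}\vee1\right)\log\frac{32(N^2-N)k_*^2}{\delta}.
\end{equation}
In particular, it is $\delta$-PAC.
\end{theorem}

In \eqref{eq:snr}, a ratio with zero denominator is $+\infty$, and for $K=1$ we read $s_*^2=+\infty$ and $k_*=1$. Theorem~\ref{thm:main} contains Theorem~1 of \citet{thuot2026}, which also assumes that $g$ is translation invariant. That assumption enters their proof through the concentration of $\hat\V_i$, a step that is absent here.

\section{Discussion}\label{sec:discussion}

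We close with two consequences of the proof and a comment on its scope. None of this is needed for Theorem~\ref{thm:main}.

\paragraph{A test that does not use the range of the kernel.}
Suppose that \cluster\ joins $i$ and $j$ when
\[
\Big(1-\frac{2L}n\Big)\|\hat\mu_i-\hat\mu_j\|^2\le\frac{2L}n\Big(\sqrt{\hat\V_i}+\sqrt{\hat\V_j}\Big)^2 .
\]
This is inequality \eqref{eq:student} below. We show there that it holds with probability at least $1-2e^{-L}$ when $\nu_i=\nu_j$, and that, for any sample, it implies $\|\hat\mu_i-\hat\mu_j\|\le\B^{i,j}$. Both parts of Lemma~\ref{lem:test}, and hence Theorem~\ref{thm:main}, therefore hold for this rule, in which $\tilde g$ does not appear.

\paragraph{Expected budget.}
The right-hand side of \eqref{eq:budget} also bounds $\E\tau$. For $m\ge1$, iteration $k_*+m$ is run only if the independent events $\mathcal E_{k_*},\dots,\mathcal E_{k_*+m-1}$ of Appendix~\ref{app:theorem} all occur. By \eqref{eq:round}, this has probability at most $32^{-m}$. Since $L_k\ge\log64$, we have $L_{k+1}\le2L_k$ and $n_k\le\frac32\,2^kL_k$. Hence
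\[
\E\tau\le\frac32N2^{k_*}L_{k_*}\Big(2+\sum_{m\ge1}8^{-m}\Big)\le4N2^{k_*}L_{k_*},
\]
and the last step of \eqref{eq:sum} applies.

\paragraph{Scope of the symmetry argument.}
Our type~I bound uses that arms of one group have the same distribution, as the model prescribes. It does not cover variants in which they only share a mean, and it gives no confidence interval for a nonzero MMD. Those questions still call for inequalities such as the ones of \citet{wolfer2025} and \citet{martinez2024}.

\section*{AI Disclosure}
This note, including its proofs, was written by the AI model Claude.

\appendix

\section{Proofs}\label{app:proofs}

We deduce the theorem from a lemma on a single pair of arms, then prove that lemma, and end with the inequality for symmetric sums that it uses.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{lemma}[Errors of one test]\label{lem:test}
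Let $n\ge2$ and $L>0$, and consider two arms $i\ne j$ in $\cluster(n,L)$.
\begin{enumerate}
\item[\textup{(I)}] If $\nu_i=\nu_j$, then $\Prob\big(\|\hat\mu_i-\hat\mu_j\|>\B^{i,j}\big)\le2e^{-L}$.
\item[\textup{(II)}] If $\nu_i\ne\nu_j$ and $n\ge128L/s_*^2$, then $\Prob\big(\|\hat\mu_i-\hat\mu_j\|\le\B^{i,j}\big)\le e^{-L}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw the samples of all iterations in advance, so that $\Cl_k$ is defined for every $k$. Let $\mathcal E_k$ be the event that the graph of iteration $k$ misses an edge inside a group, or that $k\ge k_*$ and it has an edge between two groups. We always have $n_k\ge2$, and $n_k\ge128L_k/s_*^2$ when $k\ge k_*$. Lemma~\ref{lem:test} thus gives
\begin{equation}\label{eq:round}
\Prob(\mathcal E_k)\le\binom N2\cdot2e^{-L_k}=\frac{\delta}{32k^2}.
\end{equation}
With probability at least $1-\delta$, therefore, no $\mathcal E_k$ occurs.

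\emph{(i) Correctness.} Outside $\mathcal E_k$, every block of $\Cl_k$ is a union of groups, so $|\Cl_k|=K$ forces $\Cl_k=\Cl^*$. If no $\mathcal E_k$ occurs, the only possible output is $\Cl^*$.

\emph{(ii) Termination.} For $k\ge k_*$, outside $\mathcal E_k$ we have $\Cl_k=\Cl^*$, so the algorithm stops by iteration $k$. As $\Prob(\mathcal E_k)\to0$, it stops almost surely.

\emph{(iii) Budget.} Outside $\mathcal E_{k_*}$ it stops by iteration $k_*$, and then
\begin{equation}\label{eq:sum}
\tau\le N\sum_{k=1}^{k_*}2^{k+1}L_{k_*}\le4N2^{k_*}L_{k_*}\le8N\Big(\frac{128}{s_*^2}\vee1\Big)L_{k_*},
\end{equation}
which is \eqref{eq:budget}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:lemma}

\begin{proof}
Write
\[
r=\frac Ln,\qquad D=\|\hat\mu_i-\hat\mu_j\|,\qquad \hat\sigma=\sqrt{\hat\V_i}+\sqrt{\hat\V_j},\qquad
\B=\B^{i,j}=\sqrt{2r}\,\hat\sigma+\tfrac{32}3\sqrt{\tilde g}\,r .
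\]
Recall that vectors $z_1,\dots,z_n$ with average $\bar z$ satisfy
\begin{equation}\label{eq:pythagoras}
\sum_t\|z_t\|^2=\sum_t\|z_t-\bar z\|^2+n\|\bar z\|^2 .
\end{equation}

\noindent\textbf{Type-I error: sign symmetry.}
Since $\nu_i=\nu_j$, the vectors $Z_t=\phi(X^i_t)-\phi(X^j_t)$ are independent and symmetric. Their average is $\bar Z=\hat\mu_i-\hat\mu_j$. The triangle inequality in $\Hs^n$ gives $\sum_t\|Z_t-\bar Z\|^2\le(n-1)\hat\sigma^2$, so $\sum_t\|Z_t\|^2\le n(\hat\sigma^2+D^2)$ by \eqref{eq:pythagoras}. By Lemma~\ref{lem:symmetric} below, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:student}
D^2\le2r\hat\sigma^2+2rD^2 .
\end{equation}
This inequality implies $D\le\B$. Indeed, $D\le\sqrt{2\tilde g}$ by \eqref{eq:kernel}, so $D>\B\ge\sqrt{2r}\,\hat\sigma$ would give
\[
D^2>\B D=\sqrt{2r}\,\hat\sigma D+\tfrac{32}3\sqrt{\tilde g}\,rD\ge2r\hat\sigma^2+2rD^2 .
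\]

\noindent\textbf{Type-II error: one scalar Chernoff bound.}
Let $\Delta=\|\mu_i-\mu_j\|>0$ and $\lambda=8r/\Delta$. For $a\in\{i,j\}$ and $t\le n$, put $\xi^a_t=\lambda(\phi(X^a_t)-\mu_a)$. These $2n$ vectors are independent and centered. By \eqref{eq:snr}, the hypothesis $r\le s_*^2/128$ gives $r\sqrt{\bar g}\le\Delta/64$ and $r\V_a^*\le\Delta^2/128$. With \eqref{eq:kernel}, this yields
\begin{equation}\label{eq:small}
\lambda\sqrt{\bar g}\le\frac18,\qquad \|\xi^a_t\|\le\frac14,\qquad \E\|\xi^a_t\|^2\le\frac r2 .
\end{equation}
For the statistic, we project on the unit vector $u_i=(\mu_j-\mu_i)/\Delta$. With $u_j=-u_i$,
\begin{equation}\label{eq:lower}
\lambda D\ge\lambda\langle u_i,\hat\mu_j-\hat\mu_i\rangle=8r-\frac1n\sum_{a,t}\langle u_a,\xi^a_t\rangle .
\end{equation}
For the threshold, let $q_a=\frac1n\sum_t\|\xi^a_t\|^2$. By \eqref{eq:pythagoras}, $\lambda^2\hat\V_a\le\frac n{n-1}q_a\le2q_a$, so that
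$\lambda(2r\hat\V_a)^{1/2}\le2\sqrt{rq_a}\le r+q_a$. Moreover $\frac{32}3\lambda\sqrt{\tilde g}\le\frac{4\sqrt2}3\le2$ by \eqref{eq:kernel} and \eqref{eq:small}. Hence
\begin{equation}\label{eq:upper}
\lambda\B\le4r+\frac1n\sum_{a,t}\|\xi^a_t\|^2 .
\end{equation}
By \eqref{eq:lower} and \eqref{eq:upper}, the event $D\le\B$ forces
\[
\sum_{a,t}W^a_t\ge4nr=4L,\qquad\text{where}\quad W^a_t=\langle u_a,\xi^a_t\rangle+\|\xi^a_t\|^2 .
\]
By \eqref{eq:small}, $|W^a_t|\le\frac54\|\xi^a_t\|\le1$. Using $e^w\le1+w+w^2$ for $|w|\le1$, and $\E\xi^a_t=0$, we get
\[
\E e^{W^a_t}\le1+\Big(1+\frac{25}{16}\Big)\E\|\xi^a_t\|^2\le e^{3r/2}.
\]
The $2n$ variables $W^a_t$ are independent, so Markov's inequality gives $\Prob(D\le\B)\le e^{-4L}e^{3nr}=e^{-L}$.
\end{proof}

\subsection{Concentration of symmetric sums}\label{app:concentration}

The following form of Hoeffding's inequality is known; it follows from \citet{pinelis1994b} by conditioning. We prove it by expanding even moments, as in the usual proof of Khintchine's inequality.

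\begin{lemma}\label{lem:symmetric}
Let $Z_1,\dots,Z_n$ be independent random vectors in $\Hs$, each $Z_t$ having the same law as $-Z_t$. For every $L>0$,
\[
\Prob\Big(\Big\|\sum_tZ_t\Big\|^2>2L\sum_t\|Z_t\|^2\Big)\le2e^{-L}.
\]
\end{lemma}

\begin{proof}
Multiplying the $Z_t$ by independent uniform signs $\varepsilon_t$ changes neither their joint law nor their norms. After conditioning on the $Z_t$, it suffices to bound $\Prob(\|S\|^2>2LQ)$, where $S=\sum_t\varepsilon_tz_t$ for fixed vectors $z_t$ and $Q=\sum_t\|z_t\|^2$. We may assume $Q>0$. For every integer $m\ge1$,
\[
\E\|S\|^{2m}=\sum_{t_1,\dots,t_{2m}}\E[\varepsilon_{t_1}\cdots\varepsilon_{t_{2m}}]\prod_{\ell=1}^m\langle z_{t_{2\ell-1}},z_{t_{2\ell}}\rangle
\le\E\Big(\sum_t\varepsilon_t\|z_t\|\Big)^{2m},
\]
by Cauchy--Schwarz, because each expectation of a product of signs is $0$ or $1$. Summing the series of $\cosh$, we obtain for $\theta=\sqrt{2L/Q}$
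\[
\E\cosh(\theta\|S\|)\le\E\cosh\Big(\theta\sum_t\varepsilon_t\|z_t\|\Big)=\prod_t\cosh(\theta\|z_t\|)\le e^{\theta^2Q/2}=e^L .
\]
The event $\|S\|^2>2LQ$ is the event $\theta\|S\|>2L$. By Markov's inequality, its probability is at most $e^L/\cosh(2L)\le2e^{-L}$.
\end{proof}

\end{document}
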